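# A Short Proof that the Euler Operator of Multi-armed Bandit Models Contracts in the Span Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguirregabiria and Magesan (2023) state that the Euler operator of a multi-armed bandit model is a sup-norm contraction with a Lipschitz constant below the discount factor $\beta$. With three alternatives, this statement can fail even in a logit model. This paper proves a corrected version by one change of variables. For finite state spaces, the Lipschitz constant in the span norm is at most $\beta\tau$, where $\tau$ is a total variation distance between translates of the density of the shock differences. If that density is positive, then $\tau<1$. The original sup-norm statement then follows for binary choice, and for any number of alternatives when $\tau<1/2$. This threshold cannot be raised. A second short argument gives a span-norm constant below $\beta$ when Hotz-Miller invertibility replaces positivity of the density.

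**Keywords:** Dynamic discrete choice; Euler equations; Contraction mapping; Total variation.

**JEL codes:** C25, C61, C63.

## 1 Introduction

The inversion theorem of Hotz and Miller (1993) and the finite dependence property of Arcidiacono and Miller (2011) allow dynamic discrete choice models to be estimated without being solved. Aguirregabiria and Magesan (2016, 2023) turn the resulting *Euler equations* into a solution method. Proposition 1 of their 2023 paper (henceforth AM) concerns models whose only endogenous state is the lagged action. It states that the *Euler operator* has a sup-norm Lipschitz constant strictly below the discount factor. Chen, Kasahara, and Shimotsu (2026) draw on this result in their guidance on choosing a solver.

AM's proof differentiates the social surplus function using the Williams-Daly-Zachary Theorem and applies the Mean Value Theorem. It then needs a bound on differences of choice probabilities that is uniform over an unbounded set of values, which it asserts without proof.

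This paper gives a proof that needs none of these three steps. The lagged action shifts current payoffs by a known vector, and this is the same as shifting the density of the shocks. Comparing two lagged actions therefore means integrating *one* function against *two* densities. The mass that the densities share cancels, and that mass does not depend on the values.

The statement also requires a correction. AM's norm compares each alternative with a baseline, and in that norm their proposition is false in general (section 4). The *span norm* compares every pair of alternatives. When shocks have a positive density, or under the Hotz-Miller invertibility that AM maintain, we obtain their conclusion in this norm for any number of alternatives, any payoffs, and any exogenous transition matrix. With two alternatives the norms coincide, so we obtain the proposition as written.

The tools are classical. Span bounds are standard for relative value iteration (Puterman, 1994, section 6.6). Morton and Wecker (1977) and Bray (2019a) relate the speed of that algorithm to ergodicity, and Bray (2019b) gives algorithms that exploit fast mixing of the endogenous state. Our main inequality is the one behind the ergodicity coefficient of Dobrushin (1956); see Gaubert and Qu (2015). Moving a shift from a function into the density of a perturbation is a device used in online learning (Kalai and Vempala, 2005) and randomized smoothing (Duchi, Bartlett, and Wainwright, 2012). Our second argument combines Doeblin's idea of subtracting a common component with the monotonicity argument of Blackwell (1965). The contribution here is the application of these ideas to AM's operator, together with the counterexamples. The proofs invoke no result from these papers.

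Section 2 describes the model, section 3 states the results, and section 4 shows by example why they take this form. Section 5 concludes. Appendix A contains the proofs.

## 2 Model

### 2.1 Framework

An agent with discount factor $\beta\in(0,1)$ repeatedly chooses an action $a\in\mathcal A=\{0,1,\dots,J\}$, with $J\ge1$. The observable state is $(y,z)$, where $y$ is the previous action and $z$ follows an exogenous Markov chain on a finite set $\mathcal Z$, with transition probabilities $f(z'|z)$. AM call this a *multi-armed bandit model*. The payoff is $\pi(a,y,z)+\varepsilon_a$. The shock vector $\boldsymbol\varepsilon\in\mathbb R^{J+1}$ is i.i.d. over time, is independent of the exogenous chain, and has a density and a finite mean.

*Throughout, a vector in $\mathbb R^J$ is given an additional coordinate, indexed by $0$ and equal to zero.* Write $m(\mathbf u)\equiv\max_{j\in\mathcal A}u_j$, and let $q$ be the density of $(\varepsilon_1-\varepsilon_0,\dots,\varepsilon_J-\varepsilon_0)$. The *social surplus function* is

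$$S(\mathbf u)\;\equiv\;\mathbb E\,m(\mathbf u+\boldsymbol\varepsilon)\;=\;\mathbb E\,\varepsilon_0+\int_{\mathbb R^J}m(\mathbf u+\mathbf e)\,q(\mathbf e)\,d\mathbf e,\qquad \mathbf u\in\mathbb R^J. \tag{1}$$

Let $\Lambda(j,\mathbf u)$ be the probability that $j$ maximizes $u_j+\varepsilon_j$, and let $\boldsymbol\Lambda(\mathbf u)$ be the vector of these probabilities.

A constant below $\beta$ requires some condition on the support of the shocks (section 4.3). Either of the following is enough.

**(P) Positive density.** $q>0$ almost everywhere, as in logit and probit models.

**(H) Hotz-Miller invertibility.** $\boldsymbol\Lambda$ is one-to-one on $\mathbb R^J$. This property is part of the framework in AM's section 2.1.

### 2.2 Euler equation representation

Let $V$ be the integrated value function, and let $v(a,y,z)=\pi(a,y,z)+\beta\sum_{z'}f(z'|z)V(a,z')$. Collect the value differences $\tilde v(a,y,z)=v(a,y,z)-v(0,y,z)$ in the vector $\tilde{\mathbf v}(y,z)\in\mathbb R^J$.

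The Bellman equation reads $V(y,z)=v(0,y,z)+S(\tilde{\mathbf v}(y,z))$. Moreover, $v(0,y,z)-v(0,0,z)=\pi(0,y,z)-\pi(0,0,z)$. By substitution, $\tilde{\mathbf v}$ is a fixed point of AM's Euler operator,

$$\Gamma(\tilde{\mathbf v})(a,y,z)\;\equiv\;c(a,y,z)+\beta\sum_{z'}f(z'|z)\Big[S(\tilde{\mathbf v}(a,z'))-S(\tilde{\mathbf v}(0,z'))\Big], \tag{2}$$

where $c(a,y,z)\equiv\pi(a,y,z)-\pi(0,y,z)+\beta\sum_{z'}f(z'|z)[\pi(0,a,z')-\pi(0,0,z')]$.

The effect of the lagged action on payoff differences is the vector $\boldsymbol\Delta(y,z)\in\mathbb R^J$ with coordinates

$$\Delta_a(y,z)\;\equiv\;\pi(a,y,z)-\pi(0,y,z)-\pi(a,0,z)+\pi(0,0,z).$$

In (2), $y$ enters only through $c$, and $c(a,y,z)-c(a,0,z)=\Delta_a(y,z)$. Hence, as AM observe, $\Gamma$ takes its values in

$$\mathcal V^R\;\equiv\;\big\{\tilde{\mathbf v}:\ \tilde{\mathbf v}(y,z)=\tilde{\mathbf v}(0,z)+\boldsymbol\Delta(y,z)\ \text{ for all }y,z\big\}. \tag{3}$$

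This is a finite-dimensional affine space, so it is complete under any norm.

## 3 Contraction of the Euler mapping

For an array $\mathbf h$ with $h(0,y,z)=0$, define the sup norm and the span norm by

$$\|\mathbf h\|_\infty\equiv\max_{a,y,z}|h(a,y,z)|,\qquad \|\mathbf h\|_{sp}\equiv\max_{a,b,y,z}\,\big[h(a,y,z)-h(b,y,z)\big],$$

where $a$ and $b$ range over all of $\mathcal A$. Because coordinate $0$ vanishes,

$$\|\mathbf h\|_\infty\;\le\;\|\mathbf h\|_{sp}\;\le\;\min\{J,2\}\,\|\mathbf h\|_\infty. \tag{4}$$

Let $q_{a,z}(\mathbf e)\equiv q(\mathbf e-\boldsymbol\Delta(a,z))$. The largest total variation distance between these densities, at a common $z$, is

$$\tau\;\equiv\;\max_{a,b,z}\int\big(q_{a,z}-q_{b,z}\big)^+\,d\mathbf e,\qquad x^+\equiv\max\{x,0\}. \tag{5}$$

**PROPOSITION 1.** *For all $\tilde{\mathbf v},\tilde{\mathbf w}\in\mathcal V^R$,*

$$\|\Gamma(\tilde{\mathbf v})-\Gamma(\tilde{\mathbf w})\|_{sp}\;\le\;\beta\,\tau\,\|\tilde{\mathbf v}-\tilde{\mathbf w}\|_{sp}. \tag{6}$$

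*Under (P), $\tau<1$, so $\Gamma$ is a contraction on $(\mathcal V^R,\|\cdot\|_{sp})$ with Lipschitz constant strictly below $\beta$.* ■

*Proof:* See Appendix A.1.

Iterations of $\Gamma$ therefore converge to its unique fixed point, which is the vector of value differences of the dynamic program. Combining (4) and (6) gives, for every $n\ge1$,

$$\|\Gamma^n(\tilde{\mathbf v})-\Gamma^n(\tilde{\mathbf w})\|_\infty\;\le\;\min\{J,2\}\,(\beta\tau)^n\,\|\tilde{\mathbf v}-\tilde{\mathbf w}\|_\infty. \tag{7}$$

Under (P), these bounds have three implications.

*(a) The sup-norm statement.* Taking $n=1$ yields AM's Proposition 1 as written if $J=1$ or $\tau<1/2$. In the remaining cases, sup-norm errors still decay at least at the geometric rate $\beta\tau<\beta$, and the factor 2 is paid only once.

*(b) An explicit constant.* In the binary logit model, two logistic densities at distance $d$ cross at their midpoint. Hence $\tau=\tanh(d/4)$, with $d=\max_z|\Delta_1(1,z)|$. An entry cost of 1 and $\beta=0.95$ give $\beta\tau\approx0.23$.

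*(c) Sample-based operators.* The constant $\tau$ does not involve $f$. The same bounds hold when $f$ is replaced by an estimated transition matrix on a subset of $\mathcal Z$.

The next result covers densities that may vanish, so that nothing has to be added to AM's assumptions on the shocks.

**PROPOSITION 2.** *Under (H), there is $\eta\in(0,1)$ such that (6) and (7) hold with $1-\eta$ in place of $\tau$. In particular, AM's Proposition 1 holds as written when $J=1$, and in the span norm for every $J$.* ■

*Proof:* See Appendix A.2.

## 4 Examples

In these examples $\mathcal Z$ is a single point, and we omit $z$. By (3), an element of $\mathcal V^R$ is determined by $\mathbf u=\tilde{\mathbf v}(0)$, and distances can be computed from $\mathbf u$ alone.

### 4.1 Failure of the sup-norm statement

Take three alternatives, i.i.d. standard type I extreme value shocks, and a common switching cost: $\pi(a,y)=-\ln 16$ if $a\ne y$, and $\pi(a,a)=0$. Both (P) and (H) hold. Here $\boldsymbol\Delta(1)=(\ln256,\ln16)$, so

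$$\Gamma(\tilde{\mathbf v})(1,y)=c(1,y)+\beta\ln\frac{1+256e^{u_1}+16e^{u_2}}{1+e^{u_1}+e^{u_2}}.$$

The points $\mathbf u=(\ln2,\ln4)$ and $\mathbf u'=(0,\ln8)$ are at sup-norm distance $\ln 2$. The fraction equals $577/7$ at the first and $385/10$ at the second. The sup-norm Lipschitz constant is therefore at least

$$\beta\,\frac{\ln(1154/539)}{\ln2}\;>\;1.09\,\beta.$$

This exceeds $\beta$, and for $\beta=0.95$ it exceeds one.

The gap in AM's argument is in their equation (41). Their constant $M$ bounds each partial derivative separately, whereas a sup-norm estimate needs a bound on the sum of the $J$ absolute partial derivatives.

### 4.2 Sharpness of the threshold $1/2$

Take three alternatives and i.i.d. standard normal shocks, with distribution function $\Phi$. Let $\pi(1,1)=t>0$ and $\pi(2,1)=-t$, with all other payoffs zero. Then $\boldsymbol\Delta(1)=(t,-t)$ and $\boldsymbol\Delta(2)=\mathbf 0$. The density $q(\mathbf e-\boldsymbol\Delta(1))$ exceeds $q(\mathbf e)$ exactly when $e_1-e_2>t$. Thus $\tau=2\Phi(t/\sqrt2)-1$, which takes every value in $(0,1)$ as $t$ varies.

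Set $\mathbf u=(L+s,L-s)$. For fixed $L$, the sup-norm distance between two such points is $|s-s'|$. As $L\to\infty$, dominated convergence gives

$$S(\mathbf u+\boldsymbol\Delta(1))-S(\mathbf u)\;\to\;F(s+t)-F(s),\qquad F(s)\equiv\mathbb E\big|s+\tfrac12(\varepsilon_1-\varepsilon_2)\big|.$$

Since $F'(s)=2\Phi(\sqrt2\,s)-1$, the limit has slope $2\tau$ at $s=-t/2$. Lipschitz bounds survive pointwise limits, so the sup-norm constant of $\Gamma$ is at least $2\beta\tau$. By (7), it equals $2\beta\tau$. In this family, AM's statement holds if and only if $\tau<1/2$.

### 4.3 Need for a support condition

Take two alternatives, a smooth shock density supported in $[0,1]^2$, and $\pi(1,0)=-4$, with all other payoffs zero. Then $\Delta_1(1)=4$. For $u\in[-3,-1]$ we have $S(u)=\mathbb E\varepsilon_0$ and $S(u+4)=u+4+\mathbb E\varepsilon_1$. On this interval $\Gamma$ has slope exactly $\beta$. A smooth density with finite moments is therefore not enough.

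## 5 Conclusion

In a multi-armed bandit model, the lagged action affects choices as a translation of the shocks. Translates of a positive density overlap, and the overlap cancels from value differences. This gives the Euler operator a span-norm constant of at most $\beta\tau<\beta$. Although the sup-norm statement can fail with three alternatives, under either (P) or (H) the algorithm converges at a geometric rate strictly better than the discount factor.

## A Appendix – Proofs of Propositions

### A.1 Proof of Proposition 1

Fix $z'$, and put $\mathbf u=\tilde{\mathbf v}(0,z')$ and $\mathbf u'=\tilde{\mathbf w}(0,z')$. Let $\ell$ and $r$ be the smallest and largest of the numbers $u_j-u'_j$, $j\in\mathcal A$. Then $r-\ell\le\|\tilde{\mathbf v}-\tilde{\mathbf w}\|_{sp}$, and

$$\varphi(\mathbf e)\;\equiv\;m(\mathbf u+\mathbf e)-m(\mathbf u'+\mathbf e)\;\in\;[\ell,r].$$

By (1), (3), and the change of variables $\mathbf e\mapsto\mathbf e-\boldsymbol\Delta(a,z')$,

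$$I_a(z')\;\equiv\;S(\tilde{\mathbf v}(a,z'))-S(\tilde{\mathbf w}(a,z'))\;=\;\int\varphi\,q_{a,z'}\,d\mathbf e.$$

Each density integrates to one, so for all $a,b\in\mathcal A$,

$$I_a(z')-I_b(z')\;=\;\int(\varphi-\ell)\,(q_{a,z'}-q_{b,z'})\,d\mathbf e\;\le\;\tau\,(r-\ell). \tag{8}$$

By (2), coordinate $a$ minus coordinate $b$ of $\Gamma(\tilde{\mathbf v})-\Gamma(\tilde{\mathbf w})$ at state $(y,z)$ equals

$$\beta\sum_{z'}f(z'|z)\,\big[I_a(z')-I_b(z')\big]\;\le\;\beta\,\tau\,\|\tilde{\mathbf v}-\tilde{\mathbf w}\|_{sp}. \tag{9}$$

This is (6). Under (P), $(q_{a,z}-q_{b,z})^+<q_{a,z}$ almost everywhere, so each of the finitely many integrals in (5) is below one. ■

### A.2 Proof of Proposition 2

Extend $S(\mathbf x)=\mathbb E\,m(\mathbf x+\boldsymbol\varepsilon)$ to all $\mathbf x\in\mathbb R^{J+1}$. Define

$$D\equiv\max_{j,k,y,z}\big[\Delta_j(y,z)-\Delta_k(y,z)\big],\qquad E_j\equiv\{\varepsilon_j\ge\varepsilon_k+D\ \text{ for all }k\ne j\},\qquad \eta\equiv\min_{j\in\mathcal A}\Pr(E_j).$$

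The number $\Pr(E_j)$ is the probability of choosing $j$ when its value is $D$ below all the others. If it were zero, lowering that value further would change no choice probability, contradicting (H). Hence $\eta>0$. Ties have probability zero, so $\eta\le1/2$.

Keep the notation of A.1, and let

$$R_a(\mathbf x)\;\equiv\;S(\mathbf x+\boldsymbol\Delta(a,z'))-\eta\,m(\mathbf x).$$

This function is nondecreasing in each $x_j$:

- On the range $x_j\le\max_{k\ne j}x_k$, the term $m(\mathbf x)$ is constant and $S$ is nondecreasing.
- On the range $x_j\ge\max_{k\ne j}x_k$, raising $x_j$ by $t$ raises $m(\mathbf x)$ by $t$. It also raises $m(\mathbf x+\boldsymbol\Delta(a,z')+\boldsymbol\varepsilon)$ by $t$ on $E_j$, where $j$ is already optimal, and lowers it nowhere. So $S$ rises by at least $\eta t$.

In addition, $R_a(\mathbf x+t\mathbf 1)=R_a(\mathbf x)+(1-\eta)t$, where $\mathbf 1\in\mathbb R^{J+1}$ is the vector of ones. Since $\mathbf u'+\ell\mathbf 1\le\mathbf u\le\mathbf u'+r\mathbf 1$,

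$$(1-\eta)\,\ell\;\le\;R_a(\mathbf u)-R_a(\mathbf u')\;\le\;(1-\eta)\,r.$$

The middle term differs from $I_a(z')$ by $\eta[m(\mathbf u)-m(\mathbf u')]$, which does not depend on $a$. Therefore $I_a(z')-I_b(z')\le(1-\eta)(r-\ell)$. Using this bound in place of (8), steps (9) and (4) give the result. ■
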